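\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}

\title{Tight Bounds for Online Maximization of Value minus Energy\\ with Speed Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online preemptive scheduling on unrelated speed-scalable machines, without migration or wake-up costs. The objective is the value of the completed jobs minus the consumed energy. For the same power, the online algorithm runs $1+\eps$ times faster than the offline optimum. We determine, up to constant factors, how the best competitive ratio grows as $\eps\to0$.

In the worst case over power functions, the ratio is $\Theta(\log(1/\eps))$ for randomized algorithms against an oblivious adversary, and $\Theta(1/\eps^2)$ for deterministic ones. The previous bound was $O(1/\eps^3)$, for identical machines. For the power function $z^\alpha$ with fixed $\alpha>1$, the two ratios are $\Theta(\log(1/\eps))$ and $\Theta(\eps^{-1}\log\log(1/\eps))$. If moreover all decisions about a job are made irrevocably at its arrival, the deterministic ratio rises to $\Theta(\eps^{-\alpha})$. The randomized ratio remains logarithmic: it is $\Theta(\alpha\log(1/\eps))$, uniformly in $\alpha\ge2$.

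The main tool is a primal-dual framework that prices machine time and needs no convexity. The upper bounds allow the value of a job to be any non-increasing function of its completion time. The lower bounds hold on one machine with ordinary deadlines.
\end{abstract}

\tableofcontents

\section{Introduction}

An online scheduler learns about a job only when the job is released. Its performance is measured against an offline optimum that knows the whole input. For a maximization problem, an algorithm is \emph{$R$-competitive} if on every instance its expected objective value is at least $1/R$ times the optimal one. When no bounded ratio is possible, a standard remedy is \emph{resource augmentation} \cite{KP00}: the machines of a \emph{$(1+\eps)$-speed} algorithm do $1+\eps$ times as much work as those of the optimum, for the same power. The question is then how fast the ratio deteriorates as this advantage vanishes.

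We answer this question for the objective of an operator who is paid for completed jobs and pays for energy. The \emph{profit} of a schedule is the value that it collects minus the energy that it consumes. Profit may be a tiny difference between two large quantities, so approximating both terms within a constant factor is of no use. Moreover, energy spent on an unfinished job is lost, and one abandoned job may cancel the profit of many completed ones.

Pruhs and Stein \cite{PS10} introduced the problem. They showed that augmentation is necessary, and gave a $(1+\eps)$-speed $O(1/\eps^3)$-competitive algorithm for identical machines. Nguyen \cite{Nguyen14} considered unrelated machines and proposed a primal-dual algorithm whose decisions are all made at the arrival of a job. The guarantee stated there requires $\eps$ to exceed a constant depending on the power function, and it needs a correction even in that range (see Section~\ref{sec:related}). This leaves three questions. Does arbitrarily small augmentation suffice on unrelated machines? What is the right dependence on $\eps$? What is the cost of deciding at arrival?

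\subsection{Approaches and Contribution}

\paragraph{Pricing machine time.}
The convex relaxation of \cite{Nguyen14} pays a fraction of a job's value for the same fraction of its volume. Since energy is superlinear in volume, half of a barely profitable job can be very profitable. We instead describe a job by its \emph{offers}, which are the profitable ways to process it entirely. The energy is part of the offer, so jobs interact only through machine time. The dual variables are prices for that time. An admitted job multiplies the prices of the moments that it uses, and adds to them a \emph{deposit} that protects it against later jobs. The deterministic ratio is then governed by a question about a single job: where should the deposit be placed, and how should the job recover from interruptions?

\paragraph{Monotone prices.}
For randomized algorithms we force the price of each machine to be non-increasing in future time. A job can then be given a single interval, and we show that this restriction costs only a constant factor in the dual. The admitted jobs are distributed online among logarithmically many \emph{lanes}. Inside a lane, jobs conflict only if their profit densities are far apart. The algorithm executes one random lane. For the power function $z^\alpha$, the remaining conflicts are cheap enough that all jobs of the lane can be run simultaneously, so no job is ever abandoned.

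\paragraph{Applications.}
Call an algorithm \emph{irrevocable} if, at the arrival of a job, it either rejects the job or fixes a machine and a processing rate at all future times that complete it. A general algorithm may abandon jobs. Table~\ref{tab} lists our results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|c|c}
Power function & Algorithms & Deterministic & Randomized\\\hline
arbitrary (worst case) & general & $\Theta(\eps^{-2})$ & $\Theta(\log(1/\eps))$\\
$z^\alpha$ & general & $\Theta(\eps^{-1}\log\log(1/\eps))$ & $\Theta(\log(1/\eps))$\\
$z^\alpha$ & irrevocable & $\Theta(\eps^{-\alpha})$ & $\Theta(\alpha\log(1/\eps))$
\end{tabular}
\caption{Optimal ratios with speed $1+\eps$, for fixed $\alpha>1$ and $\eps\to0$. The constants of the two deterministic bounds for $z^\alpha$ depend on $\alpha$. The last entry holds with absolute constants for all $\alpha\ge2$ and $\eps\le1/10$.}
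\label{tab}
\end{table}

\begin{enumerate}
\item For arbitrary power functions we give a randomized $O(\log(2/\eps))$-competitive algorithm and a deterministic $O(1/\eps^2)$-competitive one (Theorems~\ref{thm:gen-rand} and~\ref{thm:gen-det}). The constants are absolute. The power functions may differ between machines and need not be convex, so speed limits, discrete speeds and static power during processing are covered. Both bounds are optimal (Theorems~\ref{thm:gen-lb} and~\ref{thm:rand-lb}).
\item For $z^\alpha$ the optimal deterministic ratio is $\Theta(\eps^{-1}\log\log(1/\eps))$ (Theorems~\ref{thm:poly-det} and~\ref{thm:poly-lb}). The iterated logarithm counts the disjoint interruptions, close to a deadline, each of which would alone ruin a job.
\item For irrevocable algorithms and $z^\alpha$, randomization reduces the optimal ratio from $\Theta(\eps^{-\alpha})$ to $\Theta(\alpha\log(1/\eps))$ (Theorems~\ref{thm:irr-rand}--\ref{thm:irr-lb}).
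\end{enumerate}

All upper bounds hold for every $0<\eps\le1$, on any number of unrelated machines. The algorithms know $\eps$, and randomized algorithms face an oblivious adversary. We are concerned with competitive ratios and make no claim about running time.

\subsection{Related work}\label{sec:related}

The closest works are \cite{PS10} and \cite{Nguyen14}. Our benchmark is non-migratory, as in \cite{Nguyen14}. On identical machines this matters only by a factor $6$. Indeed, jobs that can meet their deadlines on $m$ machines with migration can do so on $6m-5$ machines without it \cite{KP01}. Apply this to the processing times and completion times of the profitable jobs in a migratory schedule, and keep the $m$ most profitable machines.

In \cite[Theorem~2]{Nguyen14}, the algorithm pays $P((1-\eps)z)$ for speed $z$, and the ratio $1/\eps$ is stated whenever $zP'((1-\eps)z)\le P(z)$ for all $z$. This does not hold as stated. Take $P(z)=z^{10}$, $\eps=1/2$, and three jobs with volume $1$, window $[0,1]$ and values $11$, $11$, $380$. That algorithm accepts the first two jobs and rejects the third, because $P'(1)<11$ and $P'(3/2)>380$. Its profit is $21$, while the optimum is at least $379$. Theorem~\ref{thm:irr-lb} shows that every irrevocable algorithm has a ratio that grows with $\alpha$ when the speed is at most $1.1$. We use no result of \cite{Nguyen14}.

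The complementary objective, energy plus lost value, admits the ratio $\alpha^\alpha$ without augmentation \cite{CLL10,KlP13,Nguyen14}. Such a guarantee does not imply one for profit. Welfare maximization with production costs \cite{BGMS11,HK15} has an objective of the same form as ours, but there each buyer takes at most one unit of each item, whereas one job may require an arbitrarily high speed.

Without energy costs and with a speed limit, our problem becomes weighted throughput maximization, which has been studied with extra speed or with slack in the deadlines \cite{KP00,LMNY13}. On unrelated machines, Im and Moseley \cite{IM16} obtained the ratio $O(1/\eps^2)$ for general value functions, and Eberle \cite{Eberle24} obtained $O(1/\eps)$ for deadlines with slack $\eps$. In that setting an abandoned job costs nothing.

Several of our ingredients are classical. Multiplicative prices go back to Awerbuch, Azar and Plotkin \cite{AAP93} (see also \cite{BN09}), and were combined with the disposal of earlier items by Feldman et al.\ \cite{FKMMP09}. Filtering requests deterministically, coloring them online and keeping a random color is a scheme of Leonardi et al.\ \cite{LMPR01}. The coloring itself comes from \cite{KT81,AE03,Nar04}. Volume arguments that trade laxity for a constant factor, as in Lemma~\ref{lem:dual}, appear in online machine minimization \cite{CMS16}. Theorem~\ref{thm:irr-det} adapts the usual greedy analysis for energy minimization \cite{GKP12}. The averaging step in our randomized lower bounds is that of one-way trading \cite{EFKT01}.

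\subsection{Organization}

Section~\ref{sec:framework} contains the model and the primal-dual framework. Section~\ref{sec:lanes} constructs the lanes used by both randomized algorithms. Sections~\ref{sec:general}, \ref{sec:poly} and~\ref{sec:irr} treat the three rows of Table~\ref{tab}. Each of them recalls its problem, gives the algorithms and ends with lower bounds.

\section{Framework for Online Admission}\label{sec:framework}

\paragraph{The model.}
There are finitely many machines and jobs. Machine $i$ has a Borel power function $P_i:[0,\infty)\to[0,\infty]$ with $P_i(0)=0$. Job $j$ has a release time $r_j$. For every machine $i$, it has a volume $p_{ij}>0$ and a non-increasing value function $a_{ij}:[r_j,\infty)\to[0,\infty)$. All of these are revealed at time $r_j$. Jobs with equal release times are presented one by one, and $k\succ j$ means that $k$ is presented after $j$. A job with \emph{window} $[r,d]$ and value $a$ is released at $r$, is worth $a$ until time $d$, and is worth nothing afterwards. For such jobs, ``completed'' always means completed by time $d$.

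A schedule assigns each job to at most one machine. At time $t\ge r_j$, job $j$ receives a \emph{share} $y_j(t)\ge0$ of that machine and is run at a speed $s_j(t)\ge0$. The shares on a machine sum to at most $1$; as usual, sharing stands for fine-grained preemption. We call $\int y_j$ the \emph{machine time} of the job. The job consumes energy $\int y_jP_i(s_j)$. It earns $a_{ij}(C_j)$ if its work reaches $p_{ij}$ at time $C_j$. Its \emph{contribution} is what it earns minus what it consumes, and the profit is the sum of the contributions.

Throughout the paper,
\[
0<\eps\le1,\qquad \sigma=1+\eps,\qquad \eta=1-1/\sigma\in[\eps/2,\,1/2].
\]
In an offline schedule the work rate of job $j$ is $y_js_j$, and $\OPT\ge0$ is the supremum of the profits of such schedules. For the algorithm the work rate is $\sigma y_js_j$. A competitive algorithm must have non-negative expected profit on every instance, and positive expected profit when $\OPT>0$.

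For convex $P_i$, the cheapest way to provide work rates $v_j$ draws power $P_i(\sum_jv_j)$ offline and $P_i(\sum_jv_j/\sigma)$ online. So the model agrees with the usual one. For $P_i(z)=z^\alpha$, Jensen's inequality shows that doing work $q$ in machine time $\tau$ costs at least
\begin{equation}\label{eq:jensen}
q^\alpha/\tau^{\alpha-1}\ \text{ offline},\qquad \sigma^{-\alpha}q^\alpha/\tau^{\alpha-1}\ \text{ online}.
\end{equation}
We often use $\sigma^{-\alpha}\ge1-\alpha\eps$.

\paragraph{Offers.}
An \emph{offer} of job $j$ is an offline schedule $(y,s)$ of this job alone on some machine $i$, together with a time $d$, with two properties. The whole volume is processed within $[r_j,d)$, and the value $a=a_{ij}(d)$ exceeds the energy $E=\int yP_i(s)$. The machine time, the \emph{gain} and the \emph{density} of the offer are
\[
\tau=\int y,\qquad \pi=a-E/\sigma,\qquad \rho=\pi/\tau .
\]
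Since $a>E$, we have
\begin{equation}\label{eq:margin}
\pi\ge a-E\qquad\text{and}\qquad E\le a\le\pi/\eta .
\end{equation}

View the speed of an offer as a function of the machine time received so far. Then $y$ may be replaced by any share function on $[r_j,d)$ with the same integral, without changing $a$, $E$ or $\pi$. The algorithm may also \emph{replay} an offer: after machine time $x$, it uses the speed that the offer uses after machine time $\sigma x$. A replay completes the job in machine time $(1-\eta)\tau$ with energy $E/\sigma$. So a replayed job contributes at least $\pi$ if it receives this much machine time before $d$, and at least $-E/\sigma=\pi-a$ otherwise.

\paragraph{Algorithm.}
An offline schedule selects at most one offer per job, subject to the capacity of each machine at each time. We associate Lagrangian multipliers $\gamma_j$ and $\mu_i(t)$ with these two families of constraints, and call $\mu_i$ the \emph{price} of machine $i$.

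An instance of the framework specifies a number $\lambda>0$ and a \emph{menu} of offers for each job. For each offer $o$ in the menu, on machine $i$, it also specifies two functions of time:
\begin{itemize}
\item a \emph{charge} $\chi_o\ge y_o\mu_i$, computed from the current price;
\item a \emph{deposit} $w_o\ge0$ with $\int w_o=\pi_o$.
\end{itemize}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Set all prices to $0$.
\FOR{each arriving job $j$}
\STATE Let $\gamma_j=\max\{0,\ \sup_o(\pi_o-\lambda\int\chi_o)\}$, where $o$ ranges over the menu of $j$.
\IF{$\gamma_j=0$}
\STATE Reject $j$.
\ELSE
\STATE Admit $j$ with an offer $o$ such that $\pi_o-\lambda\int\chi_o\ge\gamma_j/2$.
\STATE On the machine $i$ of this offer, set $\mu_i\gets\mu_i+\lambda\chi_o+w_o$.
\ENDIF
\ENDFOR
\end{algorithmic}
\caption{Admission by prices.}
\label{alg}
\end{algorithm}

For an admitted job $j$, the symbols $y_j,w_j,\pi_j,\dots$ now refer to the chosen offer. Let $\Pi=\sum_j\pi_j$ be the total gain of the admitted jobs.

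\begin{lemma}\label{lem:basic}
At the end, $\sum_j\gamma_j\le2\Pi$ and $\sum_i\int\mu_i\le2\Pi$. Moreover, at every stage,
\begin{equation}\label{eq:price}
\mu_i(t)\ \ge\ \sum_jw_j(t)\prod_{k\succ j}\bigl(1+\lambda y_k(t)\bigr),
\end{equation}
where $j$ and $k$ range over the jobs admitted so far on machine $i$.
\end{lemma}
\begin{proof}
An admitted job satisfies $\gamma_j\le2\pi_j$ and $\lambda\int\chi_j\le\pi_j$. So it raises $\int\mu_i$ by at most $2\pi_j$. Its update replaces $\mu_i$ by at least $(1+\lambda y_j)\mu_i+w_j$, which gives \eqref{eq:price} by induction.
\end{proof}

\paragraph{The deterministic scheme.}
Let the menus contain all offers, and let $\chi_o=y_o\mu_i$. Later jobs have priority. For an admitted job $j$, define
\[
f_j(t)=\min\Bigl\{1,\ \sum_{k\succ j}y_k(t)\Bigr\},
\]
where the sum is over the jobs admitted on the same machine. This quantity is known at time $t$. Job $j$ is given the share $y_j(t)(1-f_j(t))$. These shares are feasible, because
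\[
\sum_jy_j(1-f_j)\le\sum_jy_j\prod_{k\succ j}(1-y_k)=1-\prod_k(1-y_k)\le1.
\]
It remains to choose the deposits and the speeds. By the next lemma, this can be done for each job separately.

\begin{lemma}\label{lem:scheme}
Let $B>0$. Suppose that the deposits and an online rule for the speeds guarantee that every admitted job contributes at least $\pi_j-B\int w_jf_j$. Then the deterministic scheme with $\lambda=4B$ is $(4+16B)$-competitive.
\end{lemma}
\begin{proof}
The product in \eqref{eq:price} is at least $\lambda f_j(t)$. Hence $\sum_j\int w_jf_j\le2\Pi/\lambda$, and the profit is at least $\Pi/2$.

Consider an offline schedule. A job $j$ with positive contribution, on machine $i$, defines an offer $o$. Prices only increase, so its contribution is at most $\pi_o\le\gamma_j+\lambda\int y_o\mu_i$, where $\mu_i$ is the final price. The offline shares on a machine sum to at most $1$. Therefore
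\[
\OPT\le\sum_j\gamma_j+\lambda\sum_i\int\mu_i\le(2+8B)\Pi.\qedhere
\]
\end{proof}

\section{Monotone Prices and Lanes}\label{sec:lanes}

This section splits the admitted jobs, at their arrival, into few groups that are nearly feasible. It has a parameter $K\ge2/\eta$ and applies to arbitrary power functions.

\subsection{Admission}

Consider an offer of a job released at time $r$, with machine time $\tau$ and end $d$. Put
\[
W=d-r,\qquad u=d-\max\{\tau,W/2\},\qquad y=\tau/(d-u)\le1 .
\]
The offer is \emph{rectangular} if its share equals the constant $y$ on $[u,d)$ and vanishes elsewhere. Every offer can be made rectangular without changing $d$, $\tau$ or $\pi$.

We run Algorithm~\ref{alg} with $\lambda=1$, and the menus consist of the rectangular offers. Charges and deposits vanish outside $[r,d)$, and on this interval they are
\[
\chi(t)=y\cdot\min\{\mu_i(t),\mu_i(u)\},\qquad w(t)=\pi/W .
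\]
By induction, every price is a right-continuous step function with bounded support, and it is non-increasing from the latest release time on. In particular $\chi=y\mu_i$ on $[u,d)$, as the framework requires.

To preserve monotonicity, a job is also charged on $[r,u)$, where it does not run. So the charges of an offline schedule can no longer be bounded moment by moment. We bound them level by level instead.

\begin{lemma}\label{lem:dual}
It holds that $\OPT\le10\,\Pi$.
\end{lemma}
\begin{proof}
Fix an offline schedule. Turn each job with positive contribution into a rectangular offer, with $d$ equal to its completion time. Within this proof, $\tau_j,W_j,u_j,d_j,y_j$ refer to this offer, and $\chi_j$ is its charge under the price $\mu^j$ that its machine has when $j$ arrives. The contribution of $j$ is at most $\gamma_j+\int\chi_j$. By Lemma~\ref{lem:basic}, it suffices to prove for each machine $i$ that
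\begin{equation}\label{eq:charges}
\sum_j\int\chi_j\le4\int\mu_i ,
\end{equation}
where the sum is over these jobs on machine $i$ and $\mu_i$ is the final price.

For $h>0$, let $S_j(h)=\{t\in[r_j,d_j):\min\{\mu^j(t),\mu^j(u_j)\}>h\}$. Then $\int\chi_j=y_j\int_0^\infty|S_j(h)|\,dh$. By monotonicity, a non-empty $S_j(h)$ is an interval containing $[r_j,u_j]$. It therefore lies in a maximal interval $[t_0,t_1)$ of the set $\{\mu_i>h\}$. Let $D=t_1-t_0$ and $J=[t_0,t_1+D)$. We claim that $y_j|S_j(h)|$ is at most twice the machine time that the offline schedule gives to $j$ during $J$.

\emph{Case 1: $\tau_j\le W_j/2$.} Here $u_j$ is the midpoint of $[r_j,d_j)$, so $[r_j,d_j)\subseteq J$. The job receives all its machine time during $J$, and $y_j|S_j(h)|\le y_jW_j=2\tau_j$.

\emph{Case 2: $\tau_j>W_j/2$.} Here $y_j=1$ and $d_j=u_j+\tau_j\le t_1+\tau_j$. The job receives nothing before $J$ and at most $\max\{0,\tau_j-D\}$ after $J$. So it receives at least $\min\{\tau_j,D\}$ during $J$. On the other hand, $|S_j(h)|\le\min\{W_j,D\}\le2\min\{\tau_j,D\}$.

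This proves the claim. As $|J|=2D$, the jobs associated with $[t_0,t_1)$ satisfy $\sum_jy_j|S_j(h)|\le4D$. Summing over the maximal intervals and integrating over $h$ gives \eqref{eq:charges}.
\end{proof}

\subsection{Lanes}

Let $j$ be admitted on machine $i$, and let $\mu^j$ be the price of $i$ just before the update. The \emph{slot} of $j$ is
\[
I_j=\{t\in[u_j,d_j):\ \mu^j(t)\le K\rho_j\}.
\]
By monotonicity, the slot is an interval ending at $d_j$. On the rest of $[u_j,d_j)$ the charge exceeds $y_jK\rho_j$, and $\int\chi_j\le\pi_j=\rho_j\tau_j$. Hence
\begin{equation}\label{eq:slot}
\tau_j\ \ge\ y_j|I_j|\ \ge\ (1-1/K)\tau_j\ \ge\ (1-\eta/2)\tau_j .
\end{equation}
The \emph{class} of $j$ is the integer $c$ such that $K^c\le\rho_j<K^{c+1}$. Define $L=\lceil2\log_2K\rceil+3$.

\begin{lemma}\label{lem:load}
Fix a machine, a class $c$ and a time $t$. The jobs of this machine and class whose slots contain $t$ have total share at most $L$.
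\end{lemma}
\begin{proof}
Let $Y$ be the total share, let $j$ be the last of these jobs, and let $A$ be the set of the others. Every $k\in A$ satisfies $w_k(t)=\pi_k/W_k\ge y_k\rho_k/2\ge y_kK^c/2$. Keep only the jobs of $A$ in \eqref{eq:price}. The sum telescopes, and $1+y\ge2^y$ on $[0,1]$, so
\[
K^{c+2}\ \ge\ \mu^j(t)\ \ge\ \frac{K^c}2\Bigl(\prod_{k\in A}(1+y_k)-1\Bigr)\ \ge\ \frac{K^c}2\bigl(2^{Y-1}-1\bigr).
\]
Thus $2^{Y-1}\le4K^2$.
\end{proof}

The following lemma is essentially known \cite{AE03,Nar04}. We include a proof of the form that we need.

\begin{lemma}\label{lem:color}
Suppose that intervals with widths in $(0,1]$ arrive online, and that their total width at each point is at most the integer $L$. They can be colored online with $16L$ colors so that each color has total width at most $1$ at each point.
\end{lemma}
\begin{proof}
Kierstead and Trotter \cite{KT81} color intervals online, giving intersecting intervals different colors, with at most $3\omega-2$ colors if no point lies in more than $\omega$ intervals. So $12L$ colors suffice for the intervals of width more than $1/4$.

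The other intervals use separate colors $1,\dots,4L$. A new interval takes the least color $\ell$ such that, at each of its points, the colors $1,\dots,\ell$ have total width at most $\ell/4$, its own width included. Color $4L$ always qualifies, and color $1$ has width at most $1/4$ everywhere.

Let $\ell\ge2$. Each interval of color $\ell$ contains a \emph{witness}, namely a point where the colors below $\ell$ had total width more than $(\ell-2)/4$ at its arrival. By the rule applied to the last interval of color $\ell$ through a witness, color $\ell$ has total width at most $1/2$ there. Fix one witness for each interval of color $\ell$. Such an interval through a point $t$ contains the nearest witness to the left of $t$ or the nearest one to the right. So color $\ell$ has total width at most $1$ at $t$.
\end{proof}

Apply Lemma~\ref{lem:color} to the slots, with widths $y_j$, separately for each machine and class and always with the same $16L$ colors. The \emph{lane} of a job is the pair formed by its color and the parity of its class. There are $32L$ lanes, and the lane of a job is determined at its arrival.

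Fix a machine, a lane and a time $t$, and consider the jobs of this machine and lane whose slots contain $t$. Let $\Phi(t)=\sum_jy_j\rho_j$ over these jobs. Serve their shares in order of non-increasing density, until a total of $1$ has been served. The \emph{overflow} $x_j(t)\in[0,y_j]$ is the part of $y_j$ left unserved. By \eqref{eq:slot}, the integrals $\int\Phi$ sum to at most $\Pi$ over all machines and lanes.

\begin{lemma}\label{lem:overflow}
It holds that $\sum_jx_j(t)\rho_j\le\Phi(t)/K$. Moreover, $x_j(t)>0$ implies $\rho_j\le\Phi(t)$.
\end{lemma}
\begin{proof}
Let $Y(h)$ be the total share of the considered jobs with density at least $h$, so that $\int_0^\infty Y(h)\,dh=\Phi(t)$. The densities in $[h,Kh)$ belong to two consecutive classes, and only one of them occurs in the lane. Hence $Y(h)-Y(Kh)\le1$, and
\[
\sum_{j:\,\rho_j\ge h}x_j(t)=\max\{0,Y(h)-1\}\le Y(Kh).
\]
Integrating over $h$ gives the first statement. If $x_j(t)>0$ then $Y(\rho_j)>1$, so $\Phi(t)\ge\rho_j$.
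\end{proof}

\paragraph{The randomized scheme.}
Draw one lane uniformly at random at the start. Compute admissions, prices and lanes as above, regardless of the draw, and execute only the jobs of the drawn lane. Lemma~\ref{lem:dual} gives the following.

\begin{lemma}\label{lem:random}
Suppose that each lane can be executed online so that the profits of all lanes sum to at least $\Pi/2$. Then the randomized scheme is $640L$-competitive.
\end{lemma}
\begin{proof}
The expected profit is at least $\Pi/(64L)\ge\OPT/(640L)$.
\end{proof}

\section{Maximizing Profit with Arbitrary Power Functions}\label{sec:general}

\paragraph{The problem.}
The machines are unrelated, and each has its own power function, which need not be convex or finite. The algorithm has speed $1+\eps$ and may abandon jobs.

\subsection{Algorithms}

\begin{theorem}\label{thm:gen-rand}
For arbitrary power functions, there is a randomized $(1+\eps)$-speed $O(\log(2/\eps))$-competitive algorithm.
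\end{theorem}
\begin{proof}
Use the randomized scheme with $K=4/\eta^2$, so that $L=O(\log(2/\eps))$. In its lane, job $j$ is given the share $y_j-x_j(t)$ at each time $t\in I_j$, and its offer is replayed. By \eqref{eq:slot}, the replay fails to finish only if $\int x_j>\eta\tau_j/2$. In that case \eqref{eq:margin} gives
\[
a_j\le\frac{\rho_j\tau_j}\eta\le\frac2{\eta^2}\,\rho_j\int x_j .
\]
By Lemma~\ref{lem:overflow}, the unfinished jobs of all lanes have total value at most $2\Pi/(\eta^2K)=\Pi/2$. So the profits of the lanes sum to at least $\Pi/2$, and Lemma~\ref{lem:random} applies.
\end{proof}

\begin{theorem}\label{thm:gen-det}
For arbitrary power functions, there is a deterministic $(1+\eps)$-speed algorithm with competitive ratio $4+16(1+1/\eps)^2$.
\end{theorem}
\begin{proof}
Use the deterministic scheme with deposits $w_j=\rho_jy_j$, and replay the offers. A replay fails to finish only if $\int y_jf_j>\eta\tau_j$. In that case $\int w_jf_j\ge\eta\pi_j\ge\eta^2a_j$. So Lemma~\ref{lem:scheme} applies with $B=\eta^{-2}=(1+1/\eps)^2$.
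\end{proof}

\subsection{Lower Bound}

Theorem~\ref{thm:gen-rand} is optimal by Theorem~\ref{thm:rand-lb} below. Theorem~\ref{thm:gen-det} is optimal already for a very simple convex power function.

\begin{theorem}\label{thm:gen-lb}
Consider one machine with $P(z)=z$ for $z\le1$ and $P(z)=\infty$ for $z>1$. For $\eps\le1/25$, every deterministic $(1+\eps)$-speed algorithm has ratio $\Omega(1/\eps^2)$.
\end{theorem}
\begin{proof}
The algorithm works at rate at most $\sigma$ and pays $1/\sigma$ per unit of work. Job $0$ has window $[0,1]$, volume $1$ and value $1+\eps$. A competitive algorithm must complete it if nothing else arrives. So by time $1/2$ it has spent energy at least $(1-\sigma/2)/\sigma\ge1/3$.

From time $1/2$ on, release $n=\lfloor1/(4\eps)\rfloor$ short jobs with consecutive windows of length $2\eps$. Each has volume $2\eps$ and value $2\eps+1/4$. Then $\OPT\ge n/4$.

The algorithm cannot complete both job $0$ and a short job, since $1+2\eps>\sigma$. Suppose that it completes some short job, and cut the instance after the first one that it completes. On the shortened instance its profit is at most $2\eps+1/4-1/3<0$, which is impossible. So it completes no short job, and its profit is at most $1+\eps-1/\sigma\le2\eps$. The ratio is at least $n/(8\eps)$.
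\end{proof}

\paragraph{Wake-up costs.}
The results cannot be extended to a machine that starts asleep and costs $A>0$ to wake up, whatever the augmentation. Take $P(z)=z^2$ and jobs with consecutive windows of length $A/4$, volume $A/4$ and value $A/2$. With five jobs, $\OPT>0$. Cut the instance at the first window in which the algorithm wakes up with positive probability. On the shortened instance its expected profit is negative.

\section{Maximizing Profit with Polynomial Power}\label{sec:poly}

\paragraph{The problem.}
The machines are unrelated and have the power function $z^\alpha$, where $\alpha>1$. The algorithm has speed $1+\eps$ and may abandon jobs.

\subsection{The Algorithm}

An interrupted job can now catch up by running faster. This is cheap unless the interruptions accumulate near the end of its offer, so we concentrate the deposit there.

Use the deterministic scheme. Fix an admitted job with volume $p$ on its machine, and drop its index. Measure time by the logarithmic clock $\ell\ge0$ defined by $\int_t^dy=\tau e^{-\ell}$. Then $y\,dt=\tau e^{-\ell}d\ell$, and we regard $f$ as a function of $\ell$. Put
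\[
\ell^*=1+2\ln(1/\eta),\qquad \Lambda=\ln(1+\ell^*),\qquad
\theta(\ell)=\int_0^\ell\frac{f(\xi)}{1+\xi}\,d\xi,\qquad
G(\ell)=\exp\int_0^\ell f(\xi)\,d\xi .
\]
\begin{description}
\item[Deposit.] Let $w\,dt=\dfrac{\pi\,d\ell}{\Lambda(1+\ell)}$ for $\ell\le\ell^*$, and let $w=0$ afterwards. Thus $\int w=\pi$.
\item[Speed.] Run the job at speed $G(\ell)\,p/\tau$ on its share $y(1-f)$. Abandon it if $\theta$ reaches $1/(2\alpha)$ before it is completed.
\end{description}

\begin{lemma}\label{lem:recover}
The job contributes at least $\pi-(7\alpha\Lambda/\eta)\int wf$.
\end{lemma}
\begin{proof}
We have $1\le G(\ell)\le e^{(1+\ell)\theta(\ell)}$. Since $(Ge^{-\ell})'=-(1-f)Ge^{-\ell}$, the work done up to $\ell$ is
\[
\sigma p\int_0^\ell(1-f)Ge^{-\xi}\,d\xi=\sigma p\bigl(1-G(\ell)e^{-\ell}\bigr).
\]
So the job is completed when $Ge^{-\ell}$ drops to $\eta$. If $\theta(\ell^*)\le1/(2\alpha)$, then $G(\ell^*)e^{-\ell^*}\le e^{(1-\ell^*)/2}=\eta$. Hence the job is completed or abandoned at some $\ell_0\le\ell^*$, which is before time $d$. Let $\zeta=\alpha\theta(\ell_0)\le1/2$.

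By \eqref{eq:jensen}, $\tau(p/\tau)^\alpha\le E$. Also $G^\alpha\le e^{\zeta(1+\ell)}$ on $[0,\ell_0]$. So the energy of the job is at most
\begin{align*}
E\int_0^{\ell_0}(1-f)G^\alpha e^{-\ell}d\ell
&\le E\int_0^{\ell_0}(1-f)Ge^{-\ell}d\ell+E\int_0^{\ell_0}(G^\alpha-1)e^{-\ell}d\ell\\
&\le\frac E\sigma+E\Bigl(\frac{e^\zeta}{1-\zeta}-1\Bigr)\ \le\ \frac E\sigma+5\zeta a .
\end{align*}
The last step holds because $e^\zeta/(1-\zeta)-1$ is convex, vanishes at $0$ and is less than $5/2$ at $1/2$.

If the job is abandoned, then $\zeta=1/2$ and the lost value is $a=2\zeta a$. In either case the contribution is at least $\pi-7\zeta a$. Finally $\int wf\ge\pi\theta(\ell_0)/\Lambda\ge\eta a\zeta/(\alpha\Lambda)$.
\end{proof}

\begin{theorem}\label{thm:poly-det}
For the power function $z^\alpha$, there is a deterministic $(1+\eps)$-speed algorithm with competitive ratio $O\bigl(\alpha\,\eps^{-1}\ln\ln(16/\eps)\bigr)$.
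\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:scheme} with $B=7\alpha\Lambda/\eta$.
\end{proof}

\subsection{Lower Bounds}

In this subsection there is one machine, $\alpha>1$ is fixed, and $\eps$ is sufficiently small in terms of $\alpha$. Let $\kappa=2^{-\alpha}-1+\alpha/2>0$. The next lemma says that a job with a small margin must be processed at a nearly uniform rate.

\begin{lemma}\label{lem:uniform}
Suppose that the algorithm completes a job whose volume $T$ equals the length of its window. Suppose that the job receives work at most $x/2$ in some subinterval of length $x$ of its window. Then its energy is at least $\sigma^{-\alpha}(T+\kappa x)$.
\end{lemma}
\begin{proof}
Let $v$ be the work rate of the job. As shares are at most $1$, the energy is at least $\sigma^{-\alpha}\int v^\alpha$. The function $\varphi(z)=z^\alpha-1-\alpha(z-1)$ is convex, non-negative, and decreasing on $[0,1]$. Over the window, $\int v^\alpha=T+\int\varphi(v)$. By Jensen's inequality, the subinterval contributes at least $x\varphi(1/2)=\kappa x$ to the last integral.
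\end{proof}

\begin{theorem}\label{thm:poly-lb}
For fixed $\alpha>1$ and $\eps\to0$, every deterministic $(1+\eps)$-speed algorithm for one machine with power $z^\alpha$ has ratio $\Omega(\eps^{-1}\log\log(1/\eps))$.
\end{theorem}
\begin{proof}
Let $x_1=1/32$ and $x_{k+1}=x_k^{2\alpha/(\alpha-1)}$. Let $n$ be the largest index with $x_{n+1}\ge\eps^{1/4}$, so that $n=\Theta(\log\log(1/\eps))$. Put $H=\eps^{-1/2}$ and $b=4^{-\alpha-1}$.

Job $0$ has window $[0,1]$, volume $1$ and value $1+\eps$. For $1\le k\le n$, job $k$ has window $[1-x_k,1-x_{k+1}]$, of length $T_k$, and value $H+b$. Its volume $p_k$ satisfies $p_k^\alpha/T_k^{\alpha-1}=H$. Let $\mathcal I_k$ consist of the jobs $0,\dots,k$. Every $\mathcal I_k$ has a positive optimum, and $\OPT(\mathcal I_n)\ge nb$.

We show by induction that on $\mathcal I_k$ a competitive algorithm completes none of the jobs $1,\dots,k$. This is vacuous for $k=0$. Assume it for $k-1$. On $\mathcal I_{k-1}$ the profit is positive, so job $0$ is completed with energy less than $1+\eps$. By Lemma~\ref{lem:uniform} and $x_k\ge\eps^{1/4}$, job $0$ then receives work more than $1/4$ before time $1/2$, and more than $x_k/2$ after time $1-x_k$.

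The run on $\mathcal I_k$ is the same until time $1-x_k$. At that time the jobs $1,\dots,k-1$ have expired, and job $0$ has remaining volume more than $x_k/2$. By \eqref{eq:jensen}, job $0$ has already consumed at least $\sigma^{-\alpha}4^{-\alpha}2^{\alpha-1}\ge2b$. Suppose that job $k$ is completed. It contributes at most $H+b-\sigma^{-\alpha}H\le b+\alpha\sqrt\eps$. There are three cases.
\begin{enumerate}
\item Job $0$ is not completed. Then the profit is at most $b+\alpha\sqrt\eps-2b<0$.
\item Job $0$ receives machine time more than $x_{k+1}$ in the window of job $k$. Then job $k$ receives at most $T_k(1-x_{k+1})$. By \eqref{eq:jensen}, its energy is at least
\[
(1-\alpha\eps)H\bigl(1+(\alpha-1)\eps^{1/4}\bigr)=H+\Omega(\eps^{-1/4}).
\]
This exceeds the total value $H+b+1+\eps$ of the two jobs.
\item Job $0$ is completed and receives machine time at most $2x_{k+1}$ after time $1-x_k$. By \eqref{eq:jensen}, its energy is at least
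\[
\sigma^{-\alpha}\frac{(x_k/2)^\alpha}{(2x_{k+1})^{\alpha-1}}\ \ge\ (8x_k)^{-\alpha}\ \ge\ 4 .
\]
The profit is at most $1+\eps-4+b+\alpha\sqrt\eps<0$.
\end{enumerate}
The profit is negative in every case, which completes the induction. So the profit on $\mathcal I_n$ is at most $1+\eps-\sigma^{-\alpha}\le(\alpha+1)\eps$, and the ratio is at least $nb/((\alpha+1)\eps)$.
\end{proof}

\begin{theorem}\label{thm:rand-lb}
For fixed $\alpha>1$ and sufficiently small $\eps$, every randomized $(1+\eps)$-speed algorithm for one machine with power $z^\alpha$ has ratio at least $\frac18\lfloor\frac12\log_2(1/\eps)\rfloor$.
\end{theorem}
\begin{proof}
Let $n=\lfloor\frac12\log_2(1/\eps)\rfloor$, $\Delta=1/(2n)$ and $g_l=2^l\alpha\eps$. Note that $ng_n\le n\alpha\sqrt\eps=o(\Delta)$. For $1\le l\le n$, job $l$ has window $[(l-1)\Delta,1]$, volume $T_l=1-(l-1)\Delta$ and value $T_l+g_l$. Let $\mathcal I_k$ consist of the first $k$ jobs, so that $\OPT(\mathcal I_k)\ge g_k$.

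Call job $l$ \emph{engaged} if it receives work more than $\Delta/2$ before time $l\Delta$. The probability $q_l$ of this event is the same in all $\mathcal I_k$ with $k\ge l$. Job $l$ contributes at most $g_l+\alpha\eps\le2g_l$. By Lemma~\ref{lem:uniform}, it contributes at most $0$ if it is not engaged. So an $R$-competitive algorithm satisfies $g_k/R\le\sum_{l\le k}2g_lq_l$. Dividing by $g_k$ and summing over $k$ gives
\begin{equation}\label{eq:sumq}
n/R\le4\sum_lq_l .
\end{equation}

Let $X$ be the number of engaged jobs on $\mathcal I_n$. We claim that the profit on $\mathcal I_n$ is at most $2g_n(2-X)$. This is clear for $X\le1$. Otherwise consider two engaged jobs. If one of them is not completed, it contributes at most $-(2\sigma)^{-\alpha}\Delta$ by \eqref{eq:jensen}. Suppose that both are completed. Both windows contain $[1/2,1]$, so one of the two jobs, say $l$, receives machine time at most $T_l-1/4$. By \eqref{eq:jensen} and the convexity of $\tau\mapsto\tau^{1-\alpha}$, its energy is at least $\sigma^{-\alpha}(T_l+(\alpha-1)/4)$. In both cases the profit is at most $2ng_n-\Omega(\Delta)\le-2ng_n$, which proves the claim.

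The expected profit is non-negative, so $\sum_lq_l=\mathbb E[X]\le2$. Now \eqref{eq:sumq} gives $R\ge n/8$.
\end{proof}

\section{Maximizing Profit with Irrevocable Decisions}\label{sec:irr}

\paragraph{The problem.}
The machines are unrelated and have the power function $z^\alpha$, where $\alpha>1$. At the arrival of job $j$, the algorithm either rejects it, or fixes a machine and a work rate $v_j(\cdot)$ that completes it. A machine draws power $(\sum_jv_j(t)/\sigma)^\alpha$ at time $t$. The algorithm of \cite[Section~4]{Nguyen14} is of this type.

\subsection{Algorithms}

Both algorithms rely on the following consequence of convexity. For $X,Z\ge0$ and $0<\beta<1$,
\begin{equation}\label{eq:split}
(X+Z)^\alpha\le(1-\beta)^{1-\alpha}X^\alpha+\beta^{1-\alpha}Z^\alpha .
\end{equation}

\paragraph{Randomized algorithm.}
Use the randomized scheme with $K=(6/\eta)^\alpha$. A job $j$ of the drawn lane, admitted on machine $i$, is processed at the constant rate $v_j=p_{ij}/|I_j|$ throughout its slot. This algorithm is irrevocable, and the job earns $a_j$.

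\begin{lemma}\label{lem:energy}
The energies of all lanes sum to at most $\sum_jE_j/\sigma+\Pi/2$, where $j$ ranges over the admitted jobs.
\end{lemma}
\begin{proof}
Let $\beta=\eta/2$ and $s_j=v_j/(\sigma y_j)$. By \eqref{eq:slot}, $y_j|I_j|\ge(1-\beta)\tau_j\ge\tau_j/\sigma$. Together with \eqref{eq:jensen} and \eqref{eq:margin}, this gives
\begin{equation}\label{eq:speeds}
s_j^\alpha\le\Bigl(\frac{p_{ij}}{\tau_j}\Bigr)^\alpha\le\frac{E_j}{\tau_j}\le\frac{\rho_j}\eta,
\qquad
y_j|I_j|\,s_j^\alpha\le\sigma^{-\alpha}(1-\beta)^{1-\alpha}E_j .
\end{equation}
Fix a machine, a lane and a time. The power drawn is $(X+Z)^\alpha$, where $X=\sum_j(y_j-x_j)s_j$ and $Z=\sum_jx_js_j$. The sums are over the jobs of this machine and lane whose slots contain this time. We bound the two terms of \eqref{eq:split} separately.

\emph{The served shares.} Since $\sum_j(y_j-x_j)\le1$, Jensen's inequality gives $X^\alpha\le\sum_jy_js_j^\alpha$. Integrate over time and sum over machines and lanes. By \eqref{eq:speeds} and $(1-\beta)^2\ge1/\sigma$, the first term of \eqref{eq:split} totals at most
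\[
(1-\beta)^{2(1-\alpha)}\sigma^{-\alpha}\sum_jE_j\le\sum_jE_j/\sigma .
\]

\emph{The overflow.} Let $c_0>c_1>\cdots$ be the classes that have positive overflow, and let $Z_n$ be the part of $Z$ due to class $c_n$. Within one class the overflows sum to at most $1$. So Jensen's inequality and \eqref{eq:speeds} give
\[
Z_n^\alpha\le\frac1\eta\sum_{j\text{ of class }c_n}x_j\rho_j .
\]
By Lemma~\ref{lem:overflow}, $Z_0^\alpha\le\Phi/(\eta K)$ and $K^{c_0}\le\Phi$. The classes have equal parity. So for $n\ge1$, the densities in class $c_n$ are less than $K^{c_0-2n+1}\le\Phi/K^n$, and $Z_n^\alpha\le\Phi/(\eta K^n)$. As $K^{-1/\alpha}\le1/2$, summing over $n$ gives $Z\le3(\Phi/(\eta K))^{1/\alpha}$. Hence
\[
\beta^{1-\alpha}Z^\alpha\le\Bigl(\frac2\eta\Bigr)^{\alpha-1}\frac{3^\alpha\Phi}{\eta K}=\frac\Phi2 .
\]
So the second term of \eqref{eq:split} totals at most $\Pi/2$.
\end{proof}

\begin{theorem}\label{thm:irr-rand}
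For the power function $z^\alpha$, there is an irrevocable randomized $(1+\eps)$-speed $O(\alpha\log(2/\eps))$-competitive algorithm.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:energy}, the profits of the lanes sum to at least $\sum_j(a_j-E_j/\sigma)-\Pi/2=\Pi/2$. Apply Lemma~\ref{lem:random} with $L=\lceil2\alpha\log_2(6/\eta)\rceil+3$.
\end{proof}

\paragraph{Deterministic algorithm.}
Let $V_i$ be the total work rate fixed so far on machine $i$. A \emph{plan} for job $j$ consists of a machine $i$, a time $d$, and a rate $v\ge0$ on $[r_j,d)$ with $\int v=p_{ij}$. Its \emph{score} is
\[
a_{ij}(d)-\sigma^{1-\alpha}\int\bigl((V_i+v)^\alpha-V_i^\alpha\bigr).
\]
Let $\gamma_j$ be the maximum of $0$ and the supremum of the scores. Reject $j$ if $\gamma_j=0$. Otherwise adopt a plan with score at least $\gamma_j/2$.

\begin{theorem}\label{thm:irr-det}
For the power function $z^\alpha$, this irrevocable deterministic algorithm is $(1+\eps)$-speed $(1+1/\eps)^\alpha$-competitive.
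\end{theorem}
\begin{proof}
Let $S$ be the sum of the adopted scores. From now on $V_i$ is the final rate, and $U=\sum_i\int V_i^\alpha$. The profit of the algorithm is at least $S+(\sigma^{1-\alpha}-\sigma^{-\alpha})U=S+\eps\sigma^{-\alpha}U$.

Suppose that an offline schedule completes job $j$ on machine $i$ with share $y$ and speed $s$. Consider the plan $v=ys$, and let $V\le V_i$ be the rate of machine $i$ when $j$ arrives. By convexity, and then by \eqref{eq:split} with $\beta=\eta$,
\[
\sigma^{1-\alpha}\bigl((V+ys)^\alpha-V^\alpha\bigr)\le\sigma^{1-\alpha}y\,(s+V_i)^\alpha\le ys^\alpha+\eps^{1-\alpha}yV_i^\alpha .
\]
So the offline contribution of $j$ is at most $\gamma_j+\eps^{1-\alpha}\int yV_i^\alpha$. Summing over jobs gives $\OPT\le2S+\eps^{1-\alpha}U$. The ratio is at most $\max\{2,(\sigma/\eps)^\alpha\}=(1+1/\eps)^\alpha$.
\end{proof}

\subsection{Lower Bounds}

The following bounds use only that each job is accepted or rejected at its arrival, and that accepted jobs are completed. They remain valid if the rates may be revised later.

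\begin{theorem}\label{thm:irr-lb}
Consider irrevocable $(1+\eps)$-speed algorithms for one machine with power $z^\alpha$.
\begin{enumerate}
\item For fixed $\alpha>1$ and $\eps\to0$, every deterministic algorithm has ratio $\Omega(\eps^{-\alpha})$.
\item For all $\alpha\ge2$ and $\eps\le1/10$, every randomized algorithm has ratio at least $\frac\alpha4\log_2\frac1{5\eps}$.
\end{enumerate}
\end{theorem}
\begin{proof}
All jobs have window $[0,1]$. Accepting a total volume $V$ costs the algorithm at least $(V/\sigma)^\alpha$.

We prove the first statement. The first job has volume $1$ and value $1+\eps$, so it must be accepted. The second job has volume $p=1/(3\eps)$ and value $((1+p)/\sigma)^\alpha-3$. Accepting it too would make the profit negative. So the profit is at most $1+\eps-\sigma^{-\alpha}\le(\alpha+1)\eps$. Since $(1+p)/\sigma\ge(1+\eps)p$, the second job alone gives
\[
\OPT\ge\alpha\eps p^\alpha-3=\Omega(\eps^{1-\alpha}).
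\]

We now prove the second statement. Let $n=\lfloor\alpha\log_2\frac1{5\eps}\rfloor$ and $\delta=1-\sigma^{-\alpha}$. For $0\le l\le n$, job $l$ has volume $p_l=2^{l/\alpha}$ and value $(1+\delta)2^l$. The instance formed by the jobs $0,\dots,k$ has optimum at least $\delta2^k$. If the algorithm accepts only job $l$, its profit is at most $2\delta2^l$.

Suppose that it accepts at least two jobs, of total volume $V$. All volumes lie in $[1,1/(5\eps)]$. So each accepted job satisfies $V\ge p_l+1\ge(1+5\eps)p_l\ge\sigma^4p_l$. As $1+\delta\le\sigma^\alpha$ and $\alpha\ge2$, the accepted value is at most
\[
\sigma^\alpha\sum_{l\text{ accepted}}p_l^\alpha\ \le\ \sigma^{\alpha-4(\alpha-1)}V^\alpha\ \le\ (V/\sigma)^\alpha .
\]
The profit is then at most $0$.

Let $q_l$ be the probability that job $l$ is the first accepted job. An $R$-competitive algorithm satisfies $\delta2^k/R\le\sum_{l\le k}2\delta2^lq_l$ for every $k$. Dividing by $\delta2^k$ and summing over $k$ gives $(n+1)/R\le4\sum_lq_l\le4$.
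\end{proof}

\begin{thebibliography}{99}

\bibitem{AE03} U.~Adamy and T.~Erlebach. Online coloring of intervals with bandwidth. In \emph{Proc.\ WAOA}, 2003.

\bibitem{AAP93} B.~Awerbuch, Y.~Azar, and S.~Plotkin. Throughput-competitive on-line routing. In \emph{Proc.\ FOCS}, 1993.

\bibitem{BGMS11} A.~Blum, A.~Gupta, Y.~Mansour, and A.~Sharma. Welfare and profit maximization with production costs. In \emph{Proc.\ FOCS}, 2011.

\bibitem{BN09} N.~Buchbinder and J.~Naor. The design of competitive online algorithms via a primal-dual approach. \emph{Foundations and Trends in Theoretical Computer Science}, 3(2--3), 2009.

\bibitem{CLL10} H.-L.~Chan, T.-W.~Lam, and R.~Li. Tradeoff between energy and throughput for online deadline scheduling. In \emph{Proc.\ WAOA}, 2010.

\bibitem{CMS16} L.~Chen, N.~Megow, and K.~Schewior. The power of migration in online machine minimization. In \emph{Proc.\ SPAA}, 2016.

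\bibitem{Eberle24} F.~Eberle. $O(1/\varepsilon)$ is the answer in online weighted throughput maximization. In \emph{Proc.\ STACS}, 2024.

\bibitem{EFKT01} R.~El-Yaniv, A.~Fiat, R.~M.~Karp, and G.~Turpin. Optimal search and one-way trading online algorithms. \emph{Algorithmica}, 30(1), 2001.

\bibitem{FKMMP09} J.~Feldman, N.~Korula, V.~Mirrokni, S.~Muthukrishnan, and M.~P\'al. Online ad assignment with free disposal. In \emph{Proc.\ WINE}, 2009.

\bibitem{GKP12} A.~Gupta, R.~Krishnaswamy, and K.~Pruhs. Online primal-dual for non-linear optimization with applications to speed scaling. In \emph{Proc.\ WAOA}, 2012.

\bibitem{HK15} Z.~Huang and A.~Kim. Welfare maximization with production costs: a primal dual approach. In \emph{Proc.\ SODA}, 2015.

\bibitem{IM16} S.~Im and B.~Moseley. General profit scheduling and the power of migration on heterogeneous machines. In \emph{Proc.\ SPAA}, 2016.

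\bibitem{KP00} B.~Kalyanasundaram and K.~Pruhs. Speed is as powerful as clairvoyance. \emph{Journal of the ACM}, 47(4), 2000.

\bibitem{KP01} B.~Kalyanasundaram and K.~Pruhs. Eliminating migration in multi-processor scheduling. \emph{Journal of Algorithms}, 38(1), 2001.

\bibitem{KT81} H.~A.~Kierstead and W.~T.~Trotter. An extremal problem in recursive combinatorics. \emph{Congressus Numerantium}, 33, 1981.

\bibitem{KlP13} P.~Kling and P.~Pietrzyk. Profitable scheduling on multiple speed-scalable processors. In \emph{Proc.\ SPAA}, 2013.

\bibitem{LMPR01} S.~Leonardi, A.~Marchetti-Spaccamela, A.~Presciutti, and A.~Ros\'en. On-line randomized call control revisited. \emph{SIAM Journal on Computing}, 31(1), 2001.

\bibitem{LMNY13} B.~Lucier, I.~Menache, J.~Naor, and J.~Yaniv. Efficient online scheduling for deadline-sensitive jobs. In \emph{Proc.\ SPAA}, 2013.

\bibitem{Nar04} N.~S.~Narayanaswamy. Dynamic storage allocation and on-line colouring interval graphs. In \emph{Proc.\ COCOON}, 2004.

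\bibitem{Nguyen14} Nguyen Kim Thang. Lagrangian duality based algorithms in online scheduling. arXiv:1408.0965, August 2014.

\bibitem{PS10} K.~Pruhs and C.~Stein. How to schedule when you have to buy your energy. In \emph{Proc.\ APPROX}, 2010.

\end{thebibliography}

\end{document}
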